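\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tX}{\widetilde X}
\newcommand{\tY}{\widetilde Y}
\newcommand{\tU}{\widetilde U}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Second-Moment Proof of the
Gr\"unwald--Letnikov--Kolmogorov--Smirnov Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Angelini's Gr\"unwald--Letnikov--Kolmogorov--Smirnov (GL--KS) statistic
compares fractionally differenced increments of one fractional Brownian path
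at two scales. Its limit law was derived from the central limit theorem for
empirical processes of Gaussian sequences, which rests on higher-moment
estimates. This paper gives a short, self-contained proof in which only second
moments of dependent sums are estimated. The sample is divided into finitely
many arithmetic progressions, each of which contains an independent white
noise. Averaging over this noise gives a smooth process, controlled by the
Cauchy--Schwarz inequality, and the remainder is controlled by a simple random
walk. The finite-dimensional limits follow from Lindeberg's theorem. The proof
covers every admissible Hurst exponent, filter order and step size. For
unbalanced sample sizes, it corrects one coefficient of the limiting covariance.
\end{abstract}

\textbf{Keywords:} Fractional Brownian motion; Empirical process;
Kolmogorov--Smirnov test; Gr\"unwald--Letnikov derivative; Symmetrization

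\section{Introduction}\label{sec:intro}

Fractional Brownian motion (fBm) \cite{MVN} is the standard Gaussian model of
scaling. Its Hurst exponent $H$ determines both how the increments grow with
the time lag and how strongly they are correlated. For $H>1/2$ the correlations
are not summable, and the empirical distribution function of the increments
converges more slowly than $n^{-1/2}$ \cite{DT}.

This slow convergence affects the distribution-based approach to
self-similarity \cite{Bianchi,AB}, which compares rescaled increments through a
Kolmogorov--Smirnov (KS) distance. Angelini \cite{Angelini} proposed applying a
Gr\"unwald--Letnikov (GL) derivative of order $\alpha>H-1/2$ before making the
comparison. His main result \cite[Theorem 3.7]{Angelini} is that the filtered
distance, with the usual square-root normalization, converges in law to the
supremum of the absolute value of a continuous Gaussian process.

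The proof given there reads the decay of the filtered correlations from the
spectral density. It then invokes the Breuer--Major theorem \cite{BM} and the
central limit theorem for empirical processes of short-memory Gaussian
sequences. Most of the difficulty lies in the last result, for which see
Arcones \cite{Arcones} and Cs\"org\H{o} and Mielniczuk \cite{CM}. Its classical
proofs bound moments of order higher than two by the diagram formula and then
apply chaining. For causal sequences, such as those of Doukhan and Surgailis
\cite{DS} and Wu \cite{Wu}, one can instead use martingale moment inequalities.
A further source of maximal inequalities is the Gaussian H\"older inequality
\cite{KLS,CDP}, recently used for this purpose by Han and Zhang \cite{HZ}.

None of these tools is needed here. Along a sufficiently sparse arithmetic
progression, the correlation matrix of the sample dominates one half of the
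identity. The observations can therefore be written as $(\zeta_j+V_j)/\sqrt2$,
where $\zeta$ is a white noise independent of $V$. Given $V$ they are
independent, so the dependence enters only through smooth conditional
distribution functions and through the numbers of observations in a few
intervals. A variance bound handles both.

The individual devices are known. The closest precedent is Wu's decomposition
of the empirical process into a martingale and a smooth conditional part, the
latter estimated through its derivative \cite{Wu}. Conditioning on $V$ in place
of the past turns the martingale into a sum of independent terms, to which
classical symmetrization applies \cite[Chapter II]{Pollard}. Passing to weakly
correlated subsequences is common in Gaussian subordination; see \cite{MPZ,MZ}
for recent uses in bounding maxima of partial sums. Extracting a white noise
from a nondegenerate Gaussian vector is also a standard device. The truncation
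and blocking used for the finite-dimensional limits follow \cite{HR} and
\cite[Section 21]{Billingsley}. The contribution is the short proof obtained by
combining these ideas.

The paper has two aims:
\begin{itemize}
\item \emph{An elementary derivation of the limit.} We prove the GL--KS limit
theorem from the moving-average representation of fBm and four textbook facts,
stated in Section~\ref{sec:prelim}. We use no result of \cite{Angelini}, no
limit theorem for dependent variables and no chaining.
\item \emph{The covariance for every ratio of sample sizes.} The sampling
design of \cite{Angelini} is asymptotically balanced, and in that case we obtain
exactly the stated kernel. For unbalanced samples one coefficient must be
changed, and we prove the corrected statement.
\end{itemize}

Section~\ref{sec:prelim} fixes the notation and defines the statistic.
Section~\ref{sec:main} contains the whole proof, and
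Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} shows that the
correction for unbalanced samples is necessary.

\section{Preliminaries and problem statement}\label{sec:prelim}

Let $B^H$ be a two-sided fBm with $H\in(1/2,1)$, and put $d=H-1/2$. Since only
its law matters, we may take it in the form \cite{MVN}
\begin{equation}\label{eq:MVN}
B^H_t=c_H\int_\R\big[(t-s)_+^d-(-s)_+^d\big]\,dW_s,
\end{equation}
where $W$ is a two-sided Brownian motion and $c_H>0$. We write $Z$ for a
standard normal variable, $\Phi$ and $\phi$ for its distribution function and
density, and $He_\ell$ for the monic Hermite polynomials. Constants $C$ may
change from line to line. We use the following four facts.

\begin{itemize}
\item[(F1)] \emph{Mehler's formula} \cite[Sections 1.4 and 2.2]{NP}. Let
$\xi,\xi'$ be jointly Gaussian standard normal variables with correlation
$\rho$. For $u(Z),v(Z)\in L^2$, put $c_\ell(u)=\E[u(Z)He_\ell(Z)]$. Then
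\[
\Cov\big(u(\xi),v(\xi')\big)
=\sum_{\ell\ge1}\frac{c_\ell(u)c_\ell(v)}{\ell!}\,\rho^\ell .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cov}
\big|\Cov\big(u(\xi),v(\xi')\big)\big|
\le\sum_{\ell\ge1}\frac{|c_\ell(u)c_\ell(v)\rho^\ell|}{\ell!}
\le|\rho|\sqrt{\Var u(Z)\,\Var v(Z)} .
\end{equation}
\item[(F2)] \emph{Lindeberg's theorem} \cite[Section 3.4]{Durrett}. If $T_n$ is
a sum of independent centered variables, all bounded by a number that tends to
zero, and $\E T_n^2\to\sigma^2\ge0$, then
$T_n\Rightarrow\mathcal N(0,\sigma^2)$.
\item[(F3)] \emph{Doob's inequality} \cite[Section 4.4]{Durrett}. A simple
symmetric random walk $(s_i)$ started at zero satisfies
$\E\max_{i\le\nu}s_i^4\le(4/3)^4\,\E s_\nu^4\le10\nu^2$.
\item[(F4)] \emph{The criterion for weak convergence}
\cite[Theorems 1.5.4 and 1.5.7, Addendum 1.5.8]{VW}. Let $G_n$ be processes
with bounded paths on a totally bounded metric space $(\mathcal T,\varrho)$.
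Suppose that their finite-dimensional distributions converge and that
\[
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\
\E\sup_{\varrho(s,t)\le\eta}|G_n(s)-G_n(t)|=0 .
\]
Then $G_n$ converges weakly in $\ell^\infty(\mathcal T)$ to a process with
uniformly continuous paths.
\end{itemize}
All suprema below reduce to suprema over countable sets and are measurable.

\subsection{Problem statement}

Fix an order $\alpha>d$ and a step $h>0$. The GL coefficients
$\omega_k=(-1)^k\binom\alpha k$ are those of the power series of
$(1-z)^\alpha$. They satisfy
\begin{equation}\label{eq:omega}
|\omega_k|\le C(1+k)^{-1-\alpha},\qquad\sum_{k\ge0}\omega_k=0 .
\end{equation}

\begin{definition}[Filtered samples]
For an integer scale $p\ge1$ and $j\in\Z$, let
\[
\widetilde Z_{j,p}=\frac{p^{-H}h^{-\alpha}}{\sigma_{\alpha,h}}
\sum_{k\ge0}\omega_k\big(B^H_{j+p-pkh}-B^H_{j-pkh}\big),
\]
where $\sigma_{\alpha,h}$ is chosen so that $\Var\widetilde Z_{0,1}=1$. For two
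fixed scales $a_0$ and $a$, put $\tX_j=\widetilde Z_{j,a_0}$ and
$\tY_j=\widetilde Z_{j,a}$.
\end{definition}

The samples of \cite{Angelini} correspond to $a_0=1$. Indeed, if $j=r+at$ with
$0\le r<a$, then $\tY_j$ is the standardized GL derivative, in the variable
$t$, of the branch $a^{-H}(B^H_{r+a(t+1)}-B^H_{r+at})$. Pooling the branches
amounts to letting $j$ run through consecutive integers. Define
\[
\widetilde F_n(x)=\frac1n\sum_{j=0}^{n-1}\ind_{\{\tX_j\le x\}},\qquad
\widetilde G_m(x)=\frac1m\sum_{j=0}^{m-1}\ind_{\{\tY_j\le x\}},
\]
and the empirical processes $\beta_n=\sqrt n(\widetilde F_n-\Phi)$ and
$\gamma_m=\sqrt m(\widetilde G_m-\Phi)$. The problem is to find the limit law of
\[
D^\dagger_{n,m}=\sqrt{\frac{nm}{n+m}}\,
\sup_{x\in\R}\big|\widetilde F_n(x)-\widetilde G_m(x)\big|
\qquad\text{as }n,m\to\infty,\quad\frac n{n+m}\to\lambda\in(0,1).
\]
Shifting either index range by a bounded amount changes $D^\dagger_{n,m}$ by
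$O(n^{-1/2})$, so the choice of the first index is immaterial. For
$A,B\in\{\tX,\tY\}$ we write
\[
\rho_{AB}(k)=\E[A_0B_k],\qquad
\Gamma_{AB}(x,y)=\sum_{k\in\Z}
\Cov\big(\ind_{\{A_0\le x\}},\ind_{\{B_k\le y\}}\big).
\]

\section{The GL--KS limit theorem}\label{sec:main}

We first bound the moving-average kernel of the filtered samples. This bound
gives the finite-dimensional limits. We then control the oscillation of the
empirical process and deduce the theorem.

\subsection{The filter in the time domain}

\begin{proposition}[Kernel bound]\label{prop:kernel}
There is $\epsilon>0$ such that, with $\psi(s)=(1+|s|)^{-1-\epsilon}$, each
$A\in\{\tX,\tY\}$ has a representation
\[
A_j=\int_\R g_A(j-s)\,dW_s,\qquad\|g_A\|_{L^2}=1,\qquad|g_A|\le C\psi .
\]
\end{proposition}

\begin{proof}
Let $\kappa(s)=(s+1)_+^d-s_+^d$ and $g(s)=\sum_{k\ge0}\omega_k\kappa(s-kh)$.
The function $\kappa$ vanishes for $s\le-1$ and satisfies
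$0\le\kappa(s)\le C(1+|s|)^{d-1}$, and $|\kappa'(s)|\le s^{d-2}$ for $s>0$.
Hence the series converges in $L^2$, and $g$ is bounded and vanishes for
$s\le-1$. Moreover $g=\kappa>0$ on $(-1,-1+h)$, so $\|g\|_{L^2}>0$. By
\eqref{eq:MVN},
\[
\widetilde Z_{j,p}=\frac1{\sqrt p\,\|g\|_{L^2}}
\int_\R g\Big(\frac{j-s}p\Big)\,dW_s .
\]
It remains to bound $g(s)$ for $s\ge1$. Choose $\delta$ with
$d<\delta<\min(\alpha,1)$. By \eqref{eq:omega}, we have
$|\omega_k|\le C(1+k)^{-1-\delta}$ and
$g(s)=\sum_k\omega_k[\kappa(s-kh)-\kappa(s)]$. We use the mean value theorem
when $kh\le s/2$, and the bound $\sum_k\kappa(s-kh)\le Cs^d$ for the other
terms:
\[
|g(s)|\le Cs^{d-2}\sum_{kh\le s/2}k|\omega_k|
+Cs^{-1-\delta}\sum_{kh>s/2}\kappa(s-kh)
+\kappa(s)\sum_{kh>s/2}|\omega_k|
\le Cs^{d-1-\delta}.
\]
Take $\epsilon=\delta-d$.
\end{proof}

Thus $(\tX_j,\tY_j)$ is a stationary Gaussian sequence with standard normal
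components. Since one of $|s|$ and $|k+s|$ is at least $|k|/2$,
\begin{equation}\label{eq:rho}
|\rho_{AB}(k)|\le C\int_\R\psi(s)\psi(k+s)\,ds\le C\psi(k).
\end{equation}
All auto- and cross-correlations are therefore summable. By \eqref{eq:cov}, the
series defining $\Gamma_{AB}$ converges absolutely.

\subsection{Finite-dimensional distributions}

\begin{proposition}\label{prop:fdd}
The finite-dimensional distributions of $(\beta_n,\gamma_m)$ converge to those
of a centered Gaussian pair $(U_X,U_Y)$. The covariance kernels of $U_X$ and
$U_Y$ are $\Gamma_{\tX\tX}$ and $\Gamma_{\tY\tY}$, and
\[
\Cov\big(U_X(x),U_Y(y)\big)
=\frac{\min(\lambda,1-\lambda)}{\sqrt{\lambda(1-\lambda)}}\,
\Gamma_{\tX\tY}(x,y).
\]
\end{proposition}

\begin{proof}
The number of pairs $(i,j)$ with $0\le i<n$, $0\le j<m$ and $j-i=k$ lies between
$\min(n,m)-|k|$ and $\min(n,m)$. By dominated convergence,
$\Cov(\beta_n(x),\gamma_m(y))$ has the stated limit, and likewise for the other
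two covariances. By the Cram\'er--Wold device, it remains to consider
\[
T=n^{-1/2}\sum_{j<n}u(\tX_j)+m^{-1/2}\sum_{j<m}v(\tY_j),
\]
where $u$ and $v$ are finite linear combinations of functions
$\ind_{(-\infty,x]}-\Phi(x)$. We know that $\E T^2$ tends to some $\sigma^2$,
and must show that $T\Rightarrow\mathcal N(0,\sigma^2)$. We modify $T$ twice,
each time by $o(1)$ in $L^2$. Let $M=\lfloor n^{1/5}\rfloor$, with $n$ large.

First replace $A_j$, for $A\in\{\tX,\tY\}$, by the standard normal variable
$A^M_j$ whose kernel is $g_A\ind_{[-M,M]}$ divided by its $L^2$ norm. These
kernels are bounded by $C\psi$ uniformly in large $M$, so the bound
\eqref{eq:rho} holds for all correlations among the original and truncated
variables. The sequence $\eta_j=u(\tX_j)-u(\tX^M_j)$ is centered and stationary.
Also $\E\eta_0^2\to0$, because $\tX_0^M\to\tX_0$ in $L^2$ and $u$ is bounded
with finitely many jumps. By \eqref{eq:cov} and dominated convergence,
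\[
\E\Big(n^{-1/2}\sum_{j<n}\eta_j\Big)^2
\le\sum_{k\in\Z}\min\big\{C\psi(k),\,\E\eta_0^2\big\}\longrightarrow0 .
\]
The same holds for the second sum in $T$.

Next cut the nonnegative integers into blocks of length $M^2$ and discard the
last $2M$ indices of each block. Each sum loses at most a fraction $2/M$ of its
terms. By \eqref{eq:cov} and \eqref{eq:rho}, the discarded part has variance at
most $C/M$.

The remaining blocks depend on the increments of $W$ over disjoint intervals.
Their contributions are therefore independent. They are centered and bounded by
$CM^2/\sqrt n\to0$, and the variance of their sum tends to $\sigma^2$. Fact
(F2) completes the proof.
\end{proof}

\subsection{Oscillation of the empirical process}

Cover $\R$ by the $K$ closed intervals $I_k=\{x:k-1\le K\Phi(x)\le k\}$, each of
Gaussian measure $1/K$, and define the seminorm
\[
w_K(f)=\max_{1\le k\le K}\ \sup_{x,y\in I_k}|f(x)-f(y)| .
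\]
The next proposition replaces the empirical-process theorems cited in the
Introduction.

\begin{proposition}[Oscillation bound]\label{prop:osc}
Let $\xi_1,\dots,\xi_n$ be jointly Gaussian standard normal variables whose
correlation matrix $R$ satisfies $\sum_{j\ne i}|R_{ij}|\le1/2$ for every $i$.
Put $\beta(x)=n^{-1/2}\sum_j\big(\ind_{\{\xi_j\le x\}}-\Phi(x)\big)$. Then, with
an absolute constant $C$,
\[
\E\,w_K(\beta)\le C\Big(\frac1K+\frac1n\Big)^{1/4}.
\]
\end{proposition}

\begin{proof}
The symmetric matrix $2R-I$ has unit diagonal and is diagonally dominant, so it
is a correlation matrix. We may therefore assume that
\[
\xi_j=\frac{\zeta_j+V_j}{\sqrt2},\qquad
\zeta\sim\mathcal N(0,I)\ \text{ and }\ V\sim\mathcal N(0,2R-I)\
\text{ independent}.
\]
The absolute row sums of $R$ and of $2R-I$ are at most $2$. By \eqref{eq:cov},
\begin{equation}\label{eq:var}
\Var\sum_ju(\xi_j)\le2n\,\E u(Z)^2,\qquad
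\Var\sum_ju(V_j)\le2n\,\E u(Z)^2 .
\end{equation}
Write $\beta=S+(\beta-S)$, where
\[
S(x)=\E[\beta(x)\mid V]
=n^{-1/2}\sum_j\big(\Phi(\sqrt2\,x-V_j)-\Phi(x)\big).
\]

\emph{The smooth part.} The derivative
$S'(x)=n^{-1/2}\sum_j\big(\sqrt2\,\phi(\sqrt2\,x-V_j)-\phi(x)\big)$ is
centered, so \eqref{eq:var} gives
\[
\E S'(x)^2\le4\,\E\phi(\sqrt2\,x-Z)^2=\frac2{\pi\sqrt3}\,e^{-2x^2/3}.
\]
For $x,y\in I_k$, the Cauchy--Schwarz inequality yields
$|S(x)-S(y)|^2\le K^{-1}\int_\R(S')^2/\phi$. Hence
\[
\E\,w_K(S)^2\le\frac CK\int_\R e^{-x^2/6}\,dx\le\frac CK .
\]

\emph{The remainder.} Let $\zeta^*$ be an independent copy of $\zeta$, and form
$\beta^*$ from $\xi^*=(\zeta^*+V)/\sqrt2$, with the same $V$. Then
$\beta-S=\E[\beta-\beta^*\mid\zeta,V]$. Exchanging $\zeta_j$ with $\zeta^*_j$
preserves the joint law and changes the sign of the $j$th term of
$\beta-\beta^*$. We may thus multiply these terms by independent symmetric
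signs $\varepsilon_j$ without changing the law of their sum. By Jensen's
inequality and the triangle inequality,
\[
\E\,w_K(\beta-S)\le\E\,w_K(\beta-\beta^*)\le2\,\E\,w_K(Q),\qquad
Q(x)=n^{-1/2}\sum_j\varepsilon_j\ind_{\{\xi_j\le x\}} .
\]
Condition on $\xi$, and arrange the $\nu_k$ observations lying in $I_k$ in
increasing order. Their signs are the steps of a simple random walk, and every
increment of $\sqrt n\,Q$ within $I_k$ is a difference of two positions of this
walk. Bound the maximum over $k$ of the fourth powers by their sum. Then (F3)
and \eqref{eq:var}, with $u=\ind_{I_k}$, give
\[
\E\,w_K(Q)^4\le\frac C{n^2}\sum_{k=1}^K\E\nu_k^2
\le\frac{CK}{n^2}\Big(\frac{n^2}{K^2}+\frac{2n}K\Big)
\le C\Big(\frac1K+\frac1n\Big).
\]
Adding the bounds for $S$ and $\beta-S$ proves the proposition.
\end{proof}

\subsection{Asymptotic distribution of the statistic}

\begin{theorem}[Limit law of the GL--KS statistic]\label{thm:main}
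Let $H\in(1/2,1)$, $\alpha>H-1/2$ and $h>0$, and fix the integer scales
$a_0,a\ge1$. Let $n,m\to\infty$ with $n/(n+m)\to\lambda\in(0,1)$. Then
$(\beta_n,\gamma_m)\Rightarrow(U_X,U_Y)$ in $\ell^\infty(\R)^2$, and
\[
D^\dagger_{n,m}\Rightarrow\sup_{x\in\R}|\tU(x)|,
\]
where $\tU$ is a centered Gaussian process with continuous paths and covariance
\begin{equation}\label{eq:kernel}
\begin{split}
\Cov\big(\tU(x),\tU(y)\big)
={}&(1-\lambda)\Gamma_{\tX\tX}(x,y)+\lambda\Gamma_{\tY\tY}(x,y)\\
&-\min(\lambda,1-\lambda)
\big[\Gamma_{\tX\tY}(x,y)+\Gamma_{\tY\tX}(x,y)\big].
\end{split}
\end{equation}
For $A,B\in\{\tX,\tY\}$, the kernels are given by the absolutely convergent
series
\begin{equation}\label{eq:hermite}
\Gamma_{AB}(x,y)=\phi(x)\phi(y)\sum_{\ell\ge1}
\frac{He_{\ell-1}(x)He_{\ell-1}(y)}{\ell!}\sum_{k\in\Z}\rho_{AB}(k)^\ell .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:rho}, there is an integer $q\ge1$ with
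$\sum_{|k|\ge q}|\rho_{AA}(k)|\le1/2$ for $A\in\{\tX,\tY\}$. Divide the indices
$0\le j<n$ into their $q$ residue classes modulo $q$.
Proposition~\ref{prop:osc} applies to each class, and $\beta_n$ is a linear
combination of the $q$ corresponding empirical processes with coefficients in
$[0,1]$. The same is true of $\gamma_m$. Hence
\[
\limsup\ \E\big[w_K(\beta_n)+w_K(\gamma_m)\big]\le CqK^{-1/4}.
\]
If $|\Phi(x)-\Phi(y)|\le1/K$, then $x$ and $y$ lie in the same or in adjacent
intervals $I_k$, so $|f(x)-f(y)|\le2w_K(f)$. Apply (F4) on two disjoint copies
of $\R$, with distance $|\Phi(x)-\Phi(y)|$ within a copy and distance $1$
between the copies. Together with Proposition~\ref{prop:fdd}, this gives
$(\beta_n,\gamma_m)\Rightarrow(U_X,U_Y)$, with continuous limiting paths.
Therefore
\[
\sqrt{\frac{nm}{n+m}}\,(\widetilde F_n-\widetilde G_m)
=\sqrt{\frac m{n+m}}\,\beta_n-\sqrt{\frac n{n+m}}\,\gamma_m
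\ \Rightarrow\ \sqrt{1-\lambda}\,U_X-\sqrt\lambda\,U_Y=:\tU .
\]
Proposition~\ref{prop:fdd} gives \eqref{eq:kernel}, and continuity of the
supremum norm gives the limit of $D^\dagger_{n,m}$.

Finally, $He_\ell\,\phi=-(He_{\ell-1}\phi)'$, so
$c_\ell(\ind_{(-\infty,x]})=-\phi(x)He_{\ell-1}(x)$. Summing Mehler's formula
over the lags gives \eqref{eq:hermite}. The double series converges absolutely
by \eqref{eq:cov} and \eqref{eq:rho}.
\end{proof}

\begin{remark}[Relation to the original statement]\label{rmk:lambda}
In \cite{Angelini} both samples contain all the increments of a path observed
at $N$ times. Thus $n=N-1$, $m=N-a$ and $\lambda=1/2$, and
Theorem~\ref{thm:main} gives exactly Theorem 3.7 there. The first version of
that paper also allows a general $\lambda$, with $\sqrt{\lambda(1-\lambda)}$ in
place of $\min(\lambda,1-\lambda)$ in \eqref{eq:kernel}. The two coefficients
agree only at $\lambda=1/2$. Otherwise the smaller one is correct, because the
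samples share only $\min(n,m)$ time indices. Appendix~\ref{app} shows that the
difference affects the law of the supremum. The revised version of
\cite{Angelini} states the theorem for $\lambda=1/2$, integer $h$ and an
arbitrary pair of scales, together with joint convergence and summability of
the correlations. These assertions are contained in Theorem~\ref{thm:main} and
\eqref{eq:rho}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The GL--KS limit theorem follows from a pointwise bound on the filtered kernel
and the covariance inequality \eqref{eq:cov}. These reduce the
finite-dimensional limits to independent blocks, and tightness to a smooth
process and a simple random walk. The only fourth moment in the proof is that
of the random walk. Proposition~\ref{prop:osc} requires no stationarity, and
with the division into residue classes it gives tightness for every stationary
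Gaussian sequence with summable correlations. Like the original theorem, the
result concerns the infinite-memory filter at the true Hurst exponent. Burn-in
and the estimation of $H$ are separate questions, treated in \cite{Angelini}.

\appendix

\section{Proof that the unbalanced correction is necessary}\label{app}

This appendix supports Remark~\ref{rmk:lambda} and is not used in the proof of
Theorem~\ref{thm:main}. Take $a_0=1$, $a=2$, $\alpha=h=1$ and $\lambda\ne1/2$.
Then $\tX_j$ is proportional to $B^H_{j+1}-2B^H_j+B^H_{j-1}$, and
\[
\tY_j=2^{-H}\big(\tX_{j+1}+2\tX_j+\tX_{j-1}\big).
\]
The spectral density $f$ of $\tX$ is continuous, by \eqref{eq:rho}. It is
positive almost everywhere, being a positive multiple of
$(1-\cos t)^2\sum_{k\in\Z}|t+2\pi k|^{-2H-1}$ \cite[Section 7.2]{ST}. We have
\[
\rho_{\tX\tY}(k)=\rho_{\tY\tX}(k)=\int_{-\pi}^\pi e^{ikt}\theta(t)\,dt,
\qquad\theta(t)=2^{-H}(2+2\cos t)f(t).
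\]
Fourier inversion gives $\sum_k\rho_{\tX\tY}(k)^\ell=2\pi\theta^{*\ell}(0)$,
where $*$ denotes periodic convolution. This quantity is nonnegative for
$\ell=1$ and positive for $\ell\ge2$. Since $He_1$ and $He_2$ have no common
zero, \eqref{eq:hermite} shows that
$\Gamma_{\tX\tY}(x,x)=\Gamma_{\tY\tX}(x,x)>0$ for every $x$.

Let $U^\circ$ be the centered continuous Gaussian process whose covariance is
\eqref{eq:kernel} with $\sqrt{\lambda(1-\lambda)}$ in place of
$\min(\lambda,1-\lambda)$. It exists and is bounded: take
$\sqrt{1-\lambda}\,U_X-\sqrt\lambda\,U_Y$, with $(U_X,U_Y)$ the limit pair for
balanced samples. By the preceding paragraph, $\Var U^\circ(x)<\Var\tU(x)$ for
every $x$. The function $\Var U^\circ$ is continuous and vanishes at infinity by
\eqref{eq:cov}, so it attains its maximum. Hence
$\sup_x\Var U^\circ(x)<\sup_x\Var\tU(x)$. Every bounded continuous centered
Gaussian process $U$ satisfies \cite[Corollary 3.2]{LT}
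\[
\lim_{t\to\infty}t^{-2}\log\mathbb P\Big(\sup_x|U(x)|>t\Big)
=-\frac1{2\sup_x\Var U(x)} .
\]
Thus $\sup_x|U^\circ(x)|$ and $\sup_x|\tU(x)|$ have different laws.

\end{document}
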